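# An Order Barrier for Estimating Slowly Varying Unknown Inputs from the State of a Stable Analytic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unknown-input sigma-point Kalman filter (SPKF-nUI) of Loo et al. models a nonlinear unknown input (UI) as a function of the current state, and its error bound takes the mismatch of this model as given. We determine how small the mismatch can be when a stable plant with $n$ states is driven by $d\le n$ inputs varying at a slow rate $\omega$. For every contracting real-analytic plant, and for random trigonometric inputs of sufficiently high degree, every Borel function of the exact state has root-mean-square error at least a constant times $\omega^{\lfloor n/d\rfloor}$. A higher-order version of the zero-order hold attains this order near every stable equilibrium with generic Jacobians. Under detectability, small bounded noise and small initial error, the SPKF-nUI inherits this accuracy, up to the noise level. Analyticity cannot be replaced by smoothness: we construct a $C^\infty$ contraction with two states from which a scalar input can be estimated to every order in mean square.

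## I. Introduction

Robots and other autonomous systems often have to infer a load that no sensor measures. When the load changes slowly, the state of the system follows it closely, so it is natural to read the load off the state. This paper asks how accurate such a reading can be.

Kitanidis [2] designed a linear filter whose state error does not depend on the UI, and Gillijns and De Moor [3] added an optimal UI estimate. Martinelli [4] characterized UI observability for nonlinear continuous-time systems. To handle inputs that enter the dynamics nonlinearly, Loo et al. [1] proposed the SPKF-nUI, which rests on the model
$$u_t=\phi(x_t)+\varepsilon_t. \tag{1}$$
They obtain $\phi$ either from a zero-order hold on the state or from a trained recurrent network. Their stability theorem assumes $\mathbb E[\varepsilon_t\varepsilon_t^T]\le\delta_\varepsilon I$, and their error bound contains a term proportional to $\delta_\varepsilon$. A better $\phi$ therefore gives a better guarantee, but the attainable values of $\delta_\varepsilon$ are not studied.

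Since $x_t$ depends only on earlier inputs, (1) is also a forecasting problem for a recurrent system. Marzen [5] studied this problem for linear networks. Gonon et al. [6] bounded the total forecasting capacity of nonlinear networks with linear readouts. Marzen et al. [7] identified limits caused by a finite memory window, which no readout can remove. As far as we know, no earlier result bounds the order of accuracy when both the recursion and the readout are nonlinear and the memory is infinite.

We say that an estimator has *order* $j$ if its root-mean-square error is $O(\omega^j)$. For contracting plants and the inputs of Section II, our contributions are:

1. We prove that no Borel estimator has order above $\lfloor n/d\rfloor$ on an analytic plant, once the degree of the input is large enough (Theorem 1). The estimator may be discontinuous and may be redesigned for every $\omega$.
2. We show that a controllability index $k$ bounds the order of estimators with a fixed Lipschitz constant. If $k\ge1$ and distinct constant inputs have distinct equilibria, a higher-order hold attains order $k$ (Theorem 2). Near a generic equilibrium, $k=\lfloor n/d\rfloor$.
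3. We transfer both bounds of Theorem 2 to the SPKF-nUI, counting its actual errors together with its reported variance (Theorem 3). The upper bound assumes detectability, small bounded noise and small initial error.
4. We construct a smooth, non-analytic plant on which every order is attainable (Theorem 4).

Several ideas have earlier sources. The higher-order hold adapts the derivative condition of Gear et al. [8] for slow manifolds. The linear case of Theorem 2 is closely related to Rosenbrock's structure theorem [9]. Lemma 2 uses the determinant of a causal map, as in time-varying versions of Bode's integral [10]. Sontag [11] found a comparable contrast between analytic and smooth systems in parameter identification, and the digit storage in Theorem 4 resembles that of [12].

Section II sets up the problem, and Section III proves the bounds. Section IV gives examples, Section V discusses the results, and Section VI concludes.

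## II. Sigma-point Kalman Filter with State-based Unknown Input Estimation

Consider
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t, \tag{2}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$, and $f,h$ are $C^\infty$. We take $w_t=0$ except in Theorem 3(ii). We write $\Delta x_t=x_{t+1}-x_t$ and $\bar k=\lfloor n/d\rfloor$. Positive constants $c,C$ may change from line to line and never depend on $\omega$.

**Assumption 1.** There are a compact convex set $\mathcal X\subset\mathbb R^n$ and a closed ball $\mathcal U\subset\mathbb R^d$ centred at $0$ such that $f(\mathcal X\times\mathcal U)\subset\mathcal X$. On $\mathcal X\times\mathcal U$, the matrix $\partial f/\partial x$ is bounded by some $\lambda\in(0,1)$ in an induced norm.

After translating the input, this holds near every equilibrium whose Jacobian is Schur stable. We call the plant *analytic* if $f$ is real analytic near $\mathcal X\times\mathcal U$.

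Each input $u:\mathbb Z\to\mathcal U$ has a unique trajectory $x:\mathbb Z\to\mathcal X$, and two such trajectories satisfy
$$\|x_t-x'_t\|\le C\sum_{i\ge1}\lambda^i\|u_{t-i}-u'_{t-i}\|. \tag{3}$$
A constant input $u$ has an equilibrium $\bar x(u)$. We denote the Jacobians of $f$ in $x$ and $u$ at that point by $F(u)$ and $G(u)$.

A slow input has the form $u_t=U(\omega t)$. Let $\mathcal P_N$ be the space of $\mathbb R^d$-valued trigonometric polynomials of degree at most $N\ge1$, with their Fourier coefficients as coordinates. Let $\mathcal T_N\subset\mathcal P_N$ be the bounded, open, convex set of those with values in the interior of $\mathcal U$. Write $X(U,\omega)$ for the resulting state $x_0$, and put $S_\tau U=U(\cdot+\tau)$. Then $x_t=X(S_{\omega t}U,\omega)$.

For $U$ uniformly distributed on $\mathcal T_N$, define
$$\delta_N(\phi,\omega)=\mathbb E\|\varepsilon(U)\|^2,\qquad \varepsilon(U)=U(0)-\phi(X(U,\omega)). \tag{4}$$
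Shifts preserve the law of $U$, so $\delta_N=\mathbb E\|\varepsilon_t\|^2$ for every $t$. Any admissible $\delta_\varepsilon$ in [1] is therefore at least $\delta_N/d$.

We now recall the filter. In dimension $q$, let $\mathrm{sgms}(m,P)$ be the law with mass $a/(q+a)$ at $m$ and mass $1/(2(q+a))$ at each point $m\pm\sqrt{q+a}\,(\sqrt P)_i$. Here $a\ge0$ is fixed, and $(\sqrt P)_i$ is column $i$ of any square root of $P$. This law has mean $m$ and covariance $P$. With tuning matrices $Q,R,E$, the SPKF-nUI repeats three steps.

*Step 1 – State Correction.* For $\xi\sim\mathrm{sgms}(\hat x_t^-,P_t^-)$, set
$$P^{yy}=\mathrm{Cov}\,h(\xi)+R,\qquad K=\mathrm{Cov}(\xi,h(\xi))(P^{yy})^{-1},$$
$$\hat x_t=\hat x_t^-+K(y_t-\mathbb Eh(\xi)),\qquad P_t=P_t^--KP^{yy}K^T.$$

*Step 2 – UI Estimation.* For $\xi\sim\mathrm{sgms}(\hat x_t,P_t)$, set $\hat u_t=\mathbb E\phi(\xi)$. Let $P_t^{xxuu}$ be the covariance of the vector $(\xi,\phi(\xi))$ plus $\mathrm{diag}(0,E)$.

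*Step 3 – State Prediction.* For $\zeta\sim\mathrm{sgms}((\hat x_t,\hat u_t),P_t^{xxuu})$ in dimension $n+d$, set $\hat x_{t+1}^-=\mathbb Ef(\zeta)$ and $P_{t+1}^-=\mathrm{Cov}f(\zeta)+Q$.

## III. Order-of-Accuracy Analysis

Assumption 1 holds throughout this section. We first establish three lemmas and prove the main lower bound. We then treat Lipschitz estimators and the filter itself.

### A. State Sensitivity and Error Propagation

Let $DX$ be the Jacobian of $X$ in $U$, and let $DX[V]$ be the derivative in direction $V$. The *vanishing order* of a smooth function $g(U,\omega)$ is the least $j$ with $\partial_\omega^jg(\cdot,0)\not\equiv0$, and is infinite if there is none. If it is at least $p$, then $g/\omega^p$ extends smoothly to $\omega=0$.

**Lemma 1.**

(a) $X$ is $C^\infty$ on $\mathcal T_N\times\mathbb R$.

(b) If $U:\mathbb R\to\mathcal U$ is $C^k$ with bounded derivatives, then $\|\Delta^kx_t\|\le C\omega^k$. The constant depends on $U$ only through these bounds.

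(c) If the plant is analytic, a minor of $DX$ with infinite vanishing order is identically zero.

*Proof.* (a) Start the recursion at time $-T$ from a fixed element of $\mathcal X$. A derivative $\partial^\alpha$ in $(U,\omega)$ satisfies
$$\partial^\alpha x_{t+1}=F_t\,\partial^\alpha x_t+\rho_t, \tag{5}$$
where $F_t=\partial_xf(x_t,u_t)$. The term $\rho_t$ is a sum of derivatives of $f$ applied to derivatives of $u_t$ and lower derivatives of $x_t$, with orders adding up to $|\alpha|$.

We have $\|\partial^\alpha u_t\|\le C_\alpha(1+|t|)^{|\alpha|}$. Contraction and induction on $|\alpha|$ give a bound of the same form for $\partial^\alpha x_t$, uniformly in $T$. As $T\to\infty$, the state at time $0$ converges uniformly to $X$. The Arzelà–Ascoli theorem gives (a).

(b) Let $Y_T(\tau)$ be the state reached from a fixed element of $\mathcal X$ under the inputs $U(\tau-T\omega),\dots,U(\tau-\omega)$. The same induction bounds $\partial_\tau^kY_T$ uniformly in $T$ and $\omega$. Its $k$th difference with step $\omega$ is thus at most $C\omega^k$, and $Y_T(\omega t)\to x_t$.

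(c) Fix $\omega$. The equation $(x_{t+1}-f(x_t,u_t))_{t\in\mathbb Z}=0$ is analytic in $(x,U)\in\ell^\infty\times\mathcal P_N$ near each trajectory. Its derivative in $x$ is invertible because $\lambda<1$. By (3) and the analytic implicit function theorem, the trajectory is an analytic function of $U\in\mathcal T_N$.

At $U=0$, its derivatives in $U$ are the bounded solutions of (5) with the constant Schur matrix $F(0)$. By induction, $\rho_t$ is a finite sum $\sum_{l\in\mathbb Z}a_l(\omega)e^{il\omega t}$ with each $a_l$ analytic on $\mathbb R$. Indeed, the bounded solution for such a forcing is
$$\sum_l(e^{il\omega}I-F(0))^{-1}a_l(\omega)e^{il\omega t},$$
which has the same form.

Hence every Taylor coefficient at $U=0$ of a minor $g(\cdot,\omega)$ is analytic in $\omega$. If $g$ has infinite vanishing order, all these coefficients are identically zero. Since $\mathcal T_N$ is connected, $g\equiv0$. ∎

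The next lemma produces the ratio $n/d$. It allows the readout gain to grow like any fixed power of $1/\omega$. Its $O(\cdot)$ bounds are taken as $\omega\downarrow0$ with $t$, $j$ and $V$ fixed.

**Lemma 2.** Let $p,\nu\ge0$. For $t\ge0$, let $F_t,G_t,M_t$ be matrices of sizes $n\times n$, $n\times d$, $d\times n$ that depend on $\omega$, with $F_t=O(1)$ and $M_t=O(\omega^{-p})$. Suppose that for every trigonometric polynomial $V$ there is a solution of
$$\xi_{t+1}=F_t\xi_t+G_tV(\omega t),\qquad e_t=V(\omega t)-M_t\xi_t$$
with $\xi_0=O(1)$ and $\Delta^je_0=O(\omega^{\nu+j})$ for all $j\ge0$. Then $\nu d\le n$.

*Proof.* Fix $T$. Use the $dT$ inputs $V(\tau)=(\sin\tau)^ib$, where $0\le i<T$ and $b$ runs over the standard basis of $\mathbb R^d$. Form matrices $\mathbf V,\mathbf E,\Xi$ whose columns are the corresponding vectors $(V(\omega t))_{0\le t<T}$, $(e_t)_{0\le t<T}$ and $\xi_0$. The Vandermonde formula gives
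$$|\det\mathbf V|=\prod_{0\le s<t<T}|\sin\omega t-\sin\omega s|^d\ge c\,\omega^{dT(T-1)/2}. \tag{6}$$

Solving the recursion gives $\mathbf E=\mathbf W\mathbf V-\mathbf O\Xi$. Here $\mathbf W$ is block lower triangular with identity diagonal blocks, and $\mathbf O$ has block rows $M_tF_{t-1}\cdots F_0=O(\omega^{-p})$. Let $\mathbf D$ be the unit lower triangular matrix that maps $(e_t)_{t<T}$ to $(\Delta^je_0)_{j<T}$. Then
$$\det\mathbf V=\det(\mathbf D\mathbf E+\mathbf D\mathbf O\Xi).$$

Expand this determinant by multilinearity in its rows. Since $\mathbf D\mathbf O\Xi$ has rank at most $n$, a term that takes more than $n$ rows from it is zero. Each row in block $j$ of $\mathbf D\mathbf E$ is $O(\omega^{\nu+j})$. Replacing it by a row of $\mathbf D\mathbf O\Xi$ lowers this exponent by at most $\nu+T-1+p$. Therefore
$$\det\mathbf V=O\big(\omega^{\nu dT+dT(T-1)/2-n(\nu+T-1+p)}\big).$$
Comparison with (6) gives $\nu dT\le n(\nu+T-1+p)$. Divide by $T$ and let $T\to\infty$. ∎

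**Lemma 3.** Let $B\subset\mathcal T_N$ be a ball, and let $\Psi:B\to\mathcal T_N$ be an injective $C^1$ map with $|\det D\Psi|\ge1/2$. If $\|\varepsilon(\Psi U)-\varepsilon(U)\|\ge\gamma$ on $B$, then
$$\delta_N(\phi,\omega)\ge\frac{\gamma^2\operatorname{vol}B}{6\operatorname{vol}\mathcal T_N}.$$

*Proof.* On $B$ we have $\|\varepsilon(U)\|^2+\|\varepsilon(\Psi U)\|^2\ge\gamma^2/2$. By a change of variables, the integral of the left side over $B$ is at most $3\int_{\mathcal T_N}\|\varepsilon\|^2$. ∎

### B. Main Lower Bound

**Theorem 1.** Consider an analytic plant satisfying Assumption 1. For every sufficiently large $N$ there are $c,\omega_0>0$ such that
$$\inf_{\phi\ \mathrm{Borel}}\delta_N(\phi,\omega)\ge c\,\omega^{2\lfloor n/d\rfloor},\qquad 0<\omega\le\omega_0.$$

*Proof.* The proof has two stages. Propositions 1 and 2 construct a direction in input space that leaves the state unchanged but changes the current input. We then follow that direction for a time independent of $\omega$.

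Let $r$ be the largest rank of $DX$ over all $N$ and all $(U,\omega)\in\mathcal T_N\times\mathbb R$. If $r=0$, the state does not depend on $U$, so $\delta_N\ge\operatorname{tr}\mathrm{Cov}\,U(0)>0$. Assume $r\ge1$.

By Lemma 1(c), some $r\times r$ minor has finite vanishing order. Let $p$ be the smallest vanishing order of any such minor, over all $N$. It is attained on some $\mathcal T_{N_0}$ by the determinant of
$$A=\big[\,\Gamma DX[V_1]\ \cdots\ \Gamma DX[V_r]\,\big],$$
where $\Gamma$ selects $r$ rows and $V_1,\dots,V_r\in\mathcal P_{N_0}$. For $N\ge N_0$, define
$$\Omega_N=\{U\in\mathcal T_N:(\omega^{-p}\det A)(U,0)\ne0\}.$$
Each $\Omega_N$ is nonempty and open in $\mathcal P_N$, and $\Omega_N\subset\Omega_{N+1}$. For $V\in\mathcal P_N$, define the $\mathcal P_N$-valued vector field
$$Z_V(U,\omega)=V-\sum_{i=1}^r\alpha_iV_i,\qquad \alpha=A^{-1}\Gamma DX[V].$$

**Proposition 1.** $Z_V$ extends smoothly to a neighbourhood of $\Omega_N\times\{0\}$. On that neighbourhood, $DX[Z_V]=0$ for $\omega\ne0$.

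*Proof.* By Cramer's rule, $\alpha_i\det A$ is a constant linear combination of $r\times r$ minors. Each has vanishing order at least $p$. Hence $\alpha_i$ is smooth wherever $\omega^{-p}\det A\neq0$.

For $\omega\ne0$ in this set, $A$ is invertible. The selected rows then span the row space of $DX$, whose rank is at most $r$. These rows annihilate $Z_V$ by construction. ∎

Evaluating the polynomial $Z_V(U,\omega)$ at $\tau=0$ gives the rate of change of the current input:
$$e_V=V(0)-M\,DX[V],\qquad M=[V_1(0)\ \cdots\ V_r(0)]A^{-1}\Gamma. \tag{7}$$
Near $\Omega_N\times\{0\}$, the function $e_V$ is smooth and linear in $V$, and $\omega^pM$ is smooth. The matrix $M$ depends on neither $V$ nor $N$.

**Proposition 2.** For some $N\ge N_0$ and $V\in\mathcal P_N$, the vanishing order of $e_V$ on $\Omega_N$ is at most $\bar k$.

*Proof.* Suppose not. Fix $U^\circ\in\Omega_{N_0}$, so that $S_\tau U^\circ\in\Omega_{N_0}$ for small $\tau$. Let $V$ be any trigonometric polynomial. Expanding $S_\tau V$ in a basis shows that
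$$\eta(\tau,\omega)=e_{S_\tau V}(S_\tau U^\circ,\omega)$$
is $\omega^{\bar k+1}$ times a smooth function near $(0,0)$.

Let $F_t,G_t$ be the Jacobians of $f$ along the trajectory driven by $U^\circ$, and put
$$M_t=M(S_{\omega t}U^\circ,\omega),\qquad \xi_t=DX(S_{\omega t}U^\circ,\omega)[S_{\omega t}V].$$
The vector $\xi_t$ is the derivative of $x_t$ in direction $V$, so $\xi_{t+1}=F_t\xi_t+G_tV(\omega t)$. Also $F_t=O(1)$, $\xi_0=O(1)$ and $M_t=O(\omega^{-p})$.

By (7), $e_t=V(\omega t)-M_t\xi_t$ equals $\eta(\omega t,\omega)$. Hence $\Delta^je_0=O(\omega^{\bar k+1+j})$ for every $j$. Lemma 2 now gives $(\bar k+1)d\le n$, which is false. ∎

We turn to the second stage. Since the sets $\Omega_N$ are nested, Proposition 2 holds with the same $V$ for all larger $N$. Fix such an $N$, and let $j\le\bar k$ be the vanishing order of $e_V$. The smooth function $e_V/\omega^j$ takes a value $b\ne0$ at some point $(U_1,0)$.

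Choose a closed ball $B'\subset\Omega_N$ about $U_1$, and $\omega_0\le1$, such that $Z_V$ is smooth near $B'\times[0,\omega_0]$ and
$$b^Te_V\ge\tfrac12\|b\|^2\omega^j\quad\text{on }B'\times(0,\omega_0].$$
Let $B$ be the concentric ball of half the radius. The fields $Z_V(\cdot,\omega)$ have uniformly bounded $C^1$ norms. Thus, for some $s>0$ independent of $\omega$, their flow lines from $B$ stay in $B'$ up to time $s$. For $s$ small, the time-$s$ map $\Psi$ is injective with Jacobian determinant at least $1/2$.

Proposition 1 gives $X(\Psi U,\omega)=X(U,\omega)$. Consequently, for every $\phi$,
$$\|\varepsilon(\Psi U)-\varepsilon(U)\|=\|(\Psi U)(0)-U(0)\|\ge\tfrac12s\|b\|\omega^j.$$
Lemma 3 and $j\le\bar k$ complete the proof. ∎

**Remarks.**

- No controllability or genericity is assumed. Analyticity is used only to ensure that $p$ is finite.
- The bound also holds for the worst input in $\mathcal T_N$, and for any input density bounded below on $\mathcal T_N$.

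### C. Lipschitz Estimators and the Higher-order Hold

Let $k\ge0$ be the largest integer such that
$$\mathcal C_k(u)=[\,G\ \ FG\ \cdots\ F^{k-1}G\,](u)$$
has full column rank $kd$ for all $u\in\mathcal U$. This is the smallest controllability index over the operating range, and $k\le\bar k$.

For $k\ge1$ and $\mathbf u=(u_0,\dots,u_{k-1})$, simulate $\xi_0=x$ and $\xi_{j+1}=f(\xi_j,u_j)$, and put
$$\Phi_k(x,\mathbf u)=\Delta^k\xi_0=\sum_{j=0}^k(-1)^{k-j}\binom kj\xi_j.$$
The *higher-order hold* minimizes $\|\Phi_k(x,\mathbf u)\|^2$ locally in $\mathbf u$ and returns the first block, $\phi_k(x)=u_0$. For $k=1$ this is the zero-order hold of [1].

**Theorem 2.** Let the plant be smooth and satisfy Assumption 1.

(i) For every $L>0$ and $N\ge k$ there are $c,\omega_0>0$ such that $\delta_N(\phi,\omega)\ge c\,\omega^{2k}$ for all $L$-Lipschitz $\phi$ and $0<\omega\le\omega_0$.

(ii) Suppose that $k\ge1$ and $\bar x$ is injective on $\mathcal U$. Then the higher-order hold is well defined near $\bar x(\mathcal U)$ and extends to a smooth Lipschitz map with $\phi_k(\bar x(u))=u$. For every $C^k$ input $U:\mathbb R\to\mathcal U$ with bounded derivatives, and all small $\omega$,
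$$\sup_t\|u_t-\phi_k(x_t)\|\le C\omega^k.$$
The constants depend on $U$ only through its derivative bounds.

*Proof.* (i) Choose $u^*\in\mathcal U$ at which $\mathcal C_{k+1}$ has a nontrivial kernel, and let $F,G$ be the Jacobians there. Replacing $F$ by $F-I$ in $\mathcal C_j$ is an invertible column operation. So there are $b_0,\dots,b_k$, not all zero, with
$$\sum_{j=0}^k(F-I)^{k-j}Gb_j=0.$$
Since $\mathcal C_k$ is injective, $b_0\ne0$. Normalize $\|b_0\|=1$, and put $q(t)=\sum_j\binom tjb_j$.

The polynomial sequence $\xi_t=-\sum_{j=0}^k(F-I)^{-j-1}G\Delta^jq(t)$ satisfies $\xi_{t+1}=F\xi_t+Gq(t)$ and $\xi_0=0$. Since $F$ is Schur,
$$\sum_{i\ge1}F^{i-1}Gq(-i)=0. \tag{8}$$

Put $V_\omega(\tau)=\omega^kq(\omega^{-1}\sin\tau)$. These polynomials are bounded in $\mathcal P_N$ for $\omega\le1$, and $\|V_\omega(0)\|=\omega^k$. With Jacobians taken along the trajectory of $U$,
$$\omega^{-k}DX[V_\omega]=\sum_{i\ge1}F_{-1}\cdots F_{-i+1}G_{-i}\;q(-\omega^{-1}\sin\omega i).$$
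The terms are bounded by $C\lambda^i(1+i)^k$. By (3), they converge to those of (8) as $\omega\to0$ and $\sup_\tau\|U(\tau)-u^*\|\to0$. Dominated convergence gives a ball $B'\subset\mathcal T_N$ on which $\|DX[V_\omega]\|\le\omega^k/(2L)$ for all small $\omega$.

Let $B$ be the concentric ball of half the radius. Fix $s>0$ so that $\Psi U=U+sV_\omega$ maps $B$ into $B'$. This translation changes $U(0)$ by $s\omega^k$ and changes $\phi(X)$ by at most $s\omega^k/2$. Lemma 3 gives (i).

(ii) Let $\Lambda=\{(\bar x(u),u,\dots,u):u\in\mathcal U\}$. On $\Lambda$ we have $\Phi_k=0$, and $\partial\Phi_k/\partial u_i$ equals $F^{k-1-i}G$ plus a combination of lower powers of $F$ times $G$. Hence $D=\partial\Phi_k/\partial\mathbf u$ has full column rank there. Define
$$\Theta(x,\mathbf u)=\big(x,\ \nabla_{\mathbf u}\tfrac12\|\Phi_k(x,\mathbf u)\|^2\big).$$
On $\Lambda$, its Jacobian is block triangular with diagonal blocks $I$ and $D^TD>0$. It is also injective on the compact set $\Lambda$. So $\Theta$ is a diffeomorphism on a neighbourhood of $\Lambda$.

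For $x$ near $\bar x(\mathcal U)$, the point $\Theta^{-1}(x,0)$ gives the unique critical $\mathbf u$ in that neighbourhood, and this is a strict local minimizer. Its first block defines $\phi_k$, which we extend by a smooth cutoff.

By (3), the point $z=(x_t,u_t,\dots,u_{t+k-1})$ lies within $O(\omega)$ of $\Lambda$. By Lemma 1(b), $\Phi_k(z)=\Delta^kx_t=O(\omega^k)$. Thus $\Theta(z)=(x_t,O(\omega^k))$. The derivative of $\Theta^{-1}$ is bounded near $\Theta(\Lambda)$, so $\|z-\Theta^{-1}(x_t,0)\|=O(\omega^k)$. ∎

**Corollary 1.** Let $n\ge d$. Suppose an analytic plant has a Schur-stable equilibrium at which $\mathcal C_{\bar k}$ has full column rank, an open and dense condition on $(F,G)$. On a small enough operating range, and for all large $N$,
$$\inf_{\phi\ \mathrm{Borel}}\delta_N(\phi,\omega)\asymp\omega^{2\lfloor n/d\rfloor}\quad\text{as }\omega\to0.$$
The higher-order hold attains this rate.

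*Proof.* The rank condition persists nearby. The map $\bar x$ is locally injective because its derivative $(I-F)^{-1}G$ is injective. Apply Theorems 1 and 2(ii). ∎

### D. Filter Error Bounds

We measure the filter by its actual errors together with the variance it reports:
$$\mathcal E_t=\|x_t-\hat x_t\|^2+\|u_t-\hat u_t\|^2+\operatorname{tr}P_t.$$

**Theorem 3.** Let the plant be smooth and satisfy Assumption 1.

(i) In the setting of Theorem 2(i), the SPKF-nUI satisfies $\mathbb E\,\mathcal E_t\ge c\,\omega^{2k}$ for every $t$. This holds for every $L$-Lipschitz $\phi$, sensor, measurement noise and tuning.

(ii) In the setting of Theorem 2(ii), use $\phi=\phi_k$. Put $J=F+G\,D\phi_k(\bar x)$ and $H=Dh(\bar x)$, and assume that $(J(u),H(u))$ is detectable for all $u\in\mathcal U$. Let $x_0$ lie on the noise-free trajectory, and let $\|w_t\|,\|v_t\|\le\sigma$ for $t\ge0$. Put $\kappa=\omega^k+\sigma$, and set each of $Q,R,E,P_0^-$ to $\kappa^2I$. There are $C,r>0$ and $\mu<1$, independent of $\omega$ and $\sigma$, such that
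$$\sqrt{\mathcal E_t}\le C\big(\mu^t\|x_0-\hat x_0^-\|+\omega^k+\sigma\big),\qquad t\ge0,$$
whenever $\kappa\le r$ and $\|x_0-\hat x_0^-\|\le r$.

*Proof.* (i) Step 2 gives $\|\hat u_t-\phi(x_t)\|\le L(\|x_t-\hat x_t\|^2+\operatorname{tr}P_t)^{1/2}$. Hence $\|\varepsilon_t\|^2\le(1+L^2)\mathcal E_t$, and Theorem 2(i) applies.

(ii) We use the usual covariance-weighted Lyapunov function [13] and derive the covariance bounds that it needs. Contraction persists on a convex neighbourhood of $\mathcal X$, so small process noise moves the trajectory by $O(\sigma)$. Thus $x_t=\bar x(u_t)+O(\omega+\sigma)$ and $u_t=\phi_k(x_t)+O(\kappa)$.

For each $u$, define
$$K_\Pi=\Pi H^T(H\Pi H^T+I)^{-1},\qquad A_\Pi=J(I-K_\Pi H),$$
$$\mathcal R_u(\Pi)=A_\Pi\Pi A_\Pi^T+JK_\Pi K_\Pi^TJ^T+GG^T.$$
The Riccati map $\mathcal R_u$ is monotone. By detectability, $\Sigma=\mathcal R_u(\Sigma)+2I$ has a unique positive definite solution $\Sigma(u)$, and this solution is stabilizing [14]. It is continuous in $u$ by the implicit function theorem. Put $\bar p=\max_u\|\Sigma(u)\|$.

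Write $\Pi_t=P_t^-/\kappa^2$ and $e_t=x_t-\hat x_t^-$. For a small constant $\theta$, and $\omega+\kappa\le\theta$, we prove by induction that
$$I\le\Pi_t\le\Sigma(u_t),\qquad\|e_t\|\le\theta. \tag{9}$$
This holds at $t=0$ if $r\le\theta$.

Under (9), all sigma points in Steps 1–3 lie within $O(\kappa)$ of their means. Those means lie within $O(\theta)$ of the equilibrium values for $u_t$. Taylor expansion therefore shows that each covariance, divided by $\kappa^2$, differs from its linearized value by $O(\theta)$. The normalized innovation covariance is at least $I$, so $K=K_{\Pi_t}+O(\theta)$. Composing the three steps gives
$$\Pi_{t+1}=\mathcal R_{u_t}(\Pi_t)+I+O(\theta),\qquad e_{t+1}=A_{\Pi_t}e_t+O(\theta\|e_t\|+\kappa),$$
and $\sqrt{\mathcal E_t}\le C(\|e_t\|+\kappa)$. The constants do not depend on $t$ or $\theta$.

Step 3 gives $\Pi_{t+1}\ge I$. For small $\theta$, monotonicity and the uniform continuity of $\Sigma$ give $\Pi_{t+1}\le\Sigma(u_t)-I/2\le\Sigma(u_{t+1})$. Moreover,
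$$A_{\Pi_t}\Pi_tA_{\Pi_t}^T\le\Pi_{t+1}-\tfrac12I\le\mu_0^2\,\Pi_{t+1},\qquad \mu_0^2=1-\frac1{2\bar p}.$$
Thus $z_t=\|\Pi_t^{-1/2}e_t\|$ satisfies $z_{t+1}\le(\mu_0+C\theta)z_t+C\kappa$. Fix $\theta$ so that $\mu=\mu_0+C\theta<1$. Then
$$\|e_{t+1}\|\le\sqrt{\bar p}\,\Big(\mu^{t+1}\|e_0\|+\frac{C\kappa}{1-\mu}\Big).$$
For small $r$, both this quantity and $\omega+\kappa$ are at most $\theta$. This closes the induction and proves (ii). ∎

## IV. Illustrative Examples

The first two case studies apply the bounds to the two kinds of estimator used in [1]. The third shows why the assumptions are needed.

### A. Case Study 1: Rigid-link Robot

With the parameters of [1] and step $h_s=0.01$, the velocity $x^{(1)}$ and angle $x^{(2)}$ obey
$$\Delta x^{(1)}=h_s\Phi,\qquad \Delta x^{(2)}=h_sx^{(1)}+\tfrac12h_s^2\Phi,$$
$$\Phi=-5x^{(1)}+9.81\cos x^{(2)}+u^{(1)}\sin x^{(2)}-u^{(2)}\cos x^{(2)}.$$
At $x=(0,\pi/2)$ and $u=0$, the Jacobian has trace $1.9495095$ and determinant $0.9504905$, so it is Schur. We consider small, smooth loads about this equilibrium.

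Suppose that $u^{(2)}=0$ is known, so $n=2$ and $d=1$. The quasi-static estimator of [1] solves $\Phi=0$, and its error is $\Delta x_t^{(1)}/(h_s\sin x_t^{(2)})$. The dynamics and Lemma 1(b) give
$$h_s\Delta x^{(1)}=\Delta^2x^{(2)}-\tfrac12h_s\Delta^2x^{(1)}=O(\omega^2).$$
This estimator therefore has order two. By Theorem 1, no function of the state has higher order, however much training data is available.

If both force components are unknown, then $G$ has rank one and $k=0$. By Theorem 2(i), estimators with a fixed Lipschitz constant then have an error that does not tend to zero.

### B. Case Study 2: Recurrent Estimators

Add $\ell$ hidden states $z_{t+1}=g(z_t,x_t,u_t)$ and estimate $u_t$ by $\phi(x_t,z_t)$. This grants the network the exact state and the true past inputs. Suppose that $f$ and $g$ are analytic, as gated recurrent units are, and that the combined system satisfies Assumption 1. Theorem 1 bounds the order of every readout by
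$$\lfloor(n+\ell)/d\rfloor.$$
Order $j$ therefore requires at least $jd-n$ hidden states.

Here $g$ is fixed. The next result allows the recurrence to be retrained for every $\omega$, provided that its gains stay bounded. In it, $n$ counts all states.

**Proposition 3.** Let $f:\mathcal X\times\mathcal U\to\mathcal X$, not necessarily smooth, satisfy
$$\|f(x,u)-f(x',u')\|\le\lambda\|x-x'\|+L\|u-u'\|,\qquad 0<\lambda<1.$$
Let $\phi$ be $L$-Lipschitz and $N\ge\bar k$. Then $\delta_N(\phi,\omega)\ge c\,\omega^{2\bar k}$ for $0<\omega\le\omega_0$, where $c$ and $\omega_0$ depend only on $n,d,N,\mathcal U,\lambda,L$.

*Proof.* Let $q$ range over the $\mathbb R^d$-valued polynomials of degree at most $\bar k$ with coefficients in $[0,1]$. This is a unit cube of dimension $m=(\bar k+1)d>n$. Put $V_q(\tau)=s\omega^{\bar k}q(\omega^{-1}\sin\tau)$, with $s>0$ fixed so that $V_q\in\frac12\mathcal T_N$ for $\omega\le1$.

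Fix $U\in\frac12\mathcal T_N$. By (3), the states $X(U+V_q,\omega)$ lie in a ball of radius $C\omega^{\bar k}$. For $0<\eta<1$, cover this ball by $C\eta^{-n}$ sets of diameter $\eta\omega^{\bar k}$.

Call $q$ good if the input $U+V_q$ gives $\|\varepsilon_t\|\le\eta\omega^{\bar k}$ for $0\le t\le\bar k$. Suppose two good polynomials have states in the same covering set. Induction using (1) shows that their inputs differ by at most $C\eta\omega^{\bar k}$ at these times. Interpolation at the nodes $\omega^{-1}\sin\omega t$, which are separated for small $\omega$, shows that the polynomials differ by at most $C\eta$.

The good set therefore has volume at most $C\eta^{m-n}$. Fix $\eta$ so that this is at most $1/2$. Integrating over $q$ and $U$, and using shift invariance, gives
$$(\bar k+1)\,\delta_N\operatorname{vol}\mathcal T_N\ge\tfrac12\eta^2\omega^{2\bar k}\operatorname{vol}(\tfrac12\mathcal T_N).\qquad∎$$

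### C. Case Study 3: Nonlinear Memory

Non-Lipschitz estimators can beat the controllability index. For $d=1$ and $n\ge2$, consider
$$f(x,u)=\big(u,\ (u-x^{(1)})^3,\ x^{(2)},\dots,x^{(n-1)}\big)$$
near the origin. At equilibria, $F$ is nilpotent and $FG=0$, so $k=1$. Nevertheless, cube roots recover $u_{t-1},\dots,u_{t-n}$ from $x_t$, and polynomial extrapolation has order $n$. Theorem 1 shows that this is optimal.

Without analyticity, the barrier disappears altogether.

**Theorem 4.** There is a $C^\infty$ plant with $n=2$ and $d=1$, satisfying Assumption 1, with the following property. For every integer $p\ge1$ there is a Borel $\phi$ such that $\delta_N(\phi,\omega)=O(\omega^{2p+2})$ for every $N$.

*Proof.* By subdividing dyadic intervals, partition $(-2,2)$, apart from countably many points, into open intervals $I_1,I_2,\dots$ that avoid $0$ and satisfy $|I_i|\le e^{-1/|s|}$ for all $s\in I_i$. Choose compact intervals $I_i'\subset I_i$ with $|I_i\setminus I_i'|\le|I_i|^2$. Choose smooth functions $0\le\chi_i\le1$ supported in $I_i$ and equal to one on $I_i'$.

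Take $\gamma_i>0$ with $\gamma_{i+1}\le\gamma_i/2$ and $\gamma_i\|\chi_i\|_{C^i}\le2^{-i}/10$. Then $\psi=\sum_i\gamma_i\chi_i$ is smooth, with $0\le\psi\le1/10$ and $|\psi'|\le1/10$. Define
$$f(x,u)=\big(u,\ \psi(u-x^{(1)})(2+x^{(2)})\big).$$
Assumption 1 holds with $\mathcal X=[-1,1]\times[0,1]$, $\mathcal U=[-1,1]$ and $\lambda=1/2$.

Put $s_t=u_t-u_{t-1}$. If $s_{t-1}\in I_i'$, then
$$x_t^{(2)}=\gamma_i(2+x_{t-1}^{(2)})\in[2\gamma_i,3\gamma_i].$$
These ranges are disjoint, so $x_t^{(2)}$ determines both $i$ and $x_{t-1}^{(2)}$. If $s_{-1},\dots,s_{-p}$ all lie in $\bigcup_iI_i'$, repeated decoding of $x_0^{(2)}$ identifies their intervals.

Let $\hat s_{-j}$ be the midpoints of the decoded intervals, and set
$$\phi(x_0)=x_0^{(1)}+\sum_{j=1}^p(-1)^{j+1}\binom pj\hat s_{-j}.$$
Clip this value to $[-1,1]$, and set it to zero where decoding is undefined.

We have $|s_t|\le C\omega$, and every interval meeting $[-C\omega,C\omega]$ has length at most $e^{-1/(C\omega)}$. When decoding is correct, the error before clipping is a $(p+1)$st difference of $u$ plus $O(e^{-1/(C\omega)})$. This is $O(\omega^{p+1})$.

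Finally, $s_t$ is a linear functional of $U$ with norm at least $c\omega$, so its density is at most $C/\omega$. The set $[-C\omega,C\omega]\setminus\bigcup_iI_i'$ has length at most $4e^{-1/(C\omega)}$. Decoding therefore fails with probability $O(\omega^{-1}e^{-1/(C\omega)})$, and the error is then at most $2$. ∎

## V. Results and Discussions

Table I collects the results for contracting plants and sufficiently large $N$.

**Table I. Best order of a state-based UI estimator.**

| Plant | Estimator | Order |
|---|---|---|
| Analytic | Borel | At most $\lfloor n/d\rfloor$, attained near generic equilibria |
| Smooth | Fixed Lipschitz bound | At most $k$, attained if $\bar x$ is injective |
| Varying with $\omega$, with fixed $\lambda$ and $L$ | Fixed Lipschitz bound | At most $\lfloor n/d\rfloor$ |
| Smooth | Borel | Can be unbounded |

The gain over the zero-order hold can be large. For a linear plant with injective $G$, that estimator has error
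$$G^\dagger\Delta x_t=\omega\,G^\dagger(I-F)^{-1}G\,U'(\omega t)+O(\omega^2),$$
where $G^\dagger$ is the pseudoinverse. Its order is exactly one unless $G^T(I-F)^{-1}G=0$. On a generic stable linear plant, the higher-order hold thus lowers the mismatch from $\omega^2$ to $\omega^{2\lfloor n/d\rfloor}$ without enlarging the filter state.

The results are asymptotic in $\omega$, and we have not optimized their constants. The lower bounds are proved without process noise. The two bounds of Theorem 3 match, after the transient, when $\sigma=O(\omega^k)$. Its upper bound concerns bounded noise and does not rely on the Gaussian stability theorem of [1].

## VI. Conclusion

Modelling a slow unknown input as a function of the state limits the attainable accuracy. On a contracting analytic plant with sufficiently rich inputs, neither optimization nor learning can raise the order above $\lfloor n/d\rfloor$. A higher-order hold reaches this order near generic equilibria, and the SPKF-nUI retains it under the conditions of Theorem 3(ii). A smooth plant can evade the limit by storing its past in the digits of one coordinate. The best trade-off between input speed and noise when $\sigma\gg\omega^k$ remains open.
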